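# Randomized reductions from ranking to classification that are robust on every run

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcan et al. (2008) showed that a pairwise classifier with regret $r$ yields a ranking with AUC regret at most $2r$. We give a polynomial-time randomized reduction whose regret is at most $2r$ on every run and at most $4r/3$ in expectation. For large test sets in which neither class is rare, we determine the best expected factor compatible with the bound $2r$ on every run. It is $8-4\sqrt3\approx1.072$.

**Keywords** Ranking · Classification · Reductions · Tournaments

## 1 Introduction

In bipartite ranking, each element of a test set has a hidden label, 0 or 1, and the 0s should be listed first. The AUC loss of a list is the fraction of differently labeled pairs that it reverses. A reduction to classification trains a classifier to say which of two elements should come first, and then assembles the answers into a list. The answers may contain cycles, so some must be overruled. The question is how much regret this adds.

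**Relation to ordering by wins** The DEGREE reduction of Balcan et al. (2008) sorts the elements by the number of comparisons they win. Their main theorem says that classification regret $r$ gives AUC regret at most $2r$, for every distribution. No deterministic reduction has a smaller factor (Ailon and Mohri 2010). Breaking the ties of DEGREE at random does not lower the factor either (Sect. 5).

**Relation to QuickSort** Ailon and Mohri (2010) showed that QuickSort has factor 1 in expectation over its pivots. A single run, however, can be far worse than DEGREE. Take a transitive tournament on $1,\dots,n$, reverse the game between $1$ and $n$, and let element $1$ be the only 0. The classifier makes one mistake. If the first pivot is $n$, QuickSort makes $n-1$. Thus no mixture that gives QuickSort positive probability has a constant factor on every run.

**Results** We keep the guarantee of Balcan et al. for every outcome of the coins, and lower the factor in expectation. To our knowledge, no earlier reduction does both.

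| Reduction | Regret on every run | Expected regret |
|---|---|---|
| DEGREE | $2r$ | $2r$ |
| QuickSort | no constant factor | $r$ |
| Theorem 1, all distributions | $2r$ | $4r/3$ |
| Theorem 3, large sets with no rare class | $2r$ | $(8-4\sqrt3)r+o(1)$ |

Theorem 4 shows that $8-4\sqrt3$ is optimal. In particular, no reduction has the guarantees of both DEGREE and QuickSort.

If no additive term is allowed, we show only that the best expected factor lies between $8-4\sqrt3$ and $4/3$. Like DEGREE, our reductions evaluate the classifier on all pairs, whereas QuickSort needs $O(n\log n)$ evaluations on average.

## 2 Preliminaries

**Ranking** We use the setting of Balcan et al. (2008). A distribution $D$ generates a finite set $U$ with labels $y_u\in\{0,1\}$, and arbitrary dependencies are allowed. Write $n=|U|$, and let $n_0,n_1\ge1$ be the class sizes. The AUC loss of an ordering is the number of pairs in which a 1 precedes a 0, divided by $n_0n_1$. A ranker maps each $U$ to an ordering. Its regret $r_{\rm AUC}$ is its expected loss minus the least expected loss of any ranker.

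**Classification** The induced binary problem draws a labeled set from $D$ and then a uniformly random ordered pair $u,v$ with different labels. Given $(u,v,U)$, the task is to predict $\mathbf 1(y_u<y_v)$. As in the original reduction, the classifier satisfies $c(u,v,U)=1-c(v,u,U)$. Its regret $r(c,D)$ is its error rate minus the least possible error rate. At test time a reduction sees only $U$ and $c$.

**Tournaments** Say that $u$ *beats* $v$ if $c(u,v,U)=1$. The *score* $s(u)$ is the number of wins of $u$ minus its number of losses. For a set $L\subseteq U$ of *losers*, let $f(L)$ count the pairs $\ell\in L$, $w\notin L$ in which $\ell$ beats $w$. For an ordering $\pi$, let $g_\pi(L)$ count those in which $\ell$ precedes $w$. These are the *mistakes* of $c$ and of $\pi$.

**Flows** A *flow* on a finite set $I$ is an antisymmetric function $t:I\times I\to[-1,1]$. Put $\partial t(u)=\sum_v t(u,v)$. For a vector $d$ on $I$, write $d(S)=\sum_{u\in S}d(u)$ and
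$$f_d(L)=\tfrac12\big(|L|\,|I\setminus L|+d(L)\big).$$
If $\partial t=d$, the pairs inside $L$ cancel in $d(L)$, so
$$f_d(L)=\sum_{\ell\in L,\ w\in I\setminus L}\frac{1+t(\ell,w)}2. \tag{1}$$
The tournament is a flow with values $\pm1$, so $f=f_s$. We also treat an ordering as a flow, with $\pi(u,v)=1$ when $u$ precedes $v$. Then $g_\pi=f_{\partial\pi}$.

Call $d$ *feasible* if $|d(S)|\le|S|\,|I\setminus S|$ for all $S\subseteq I$. Every vector $\partial t$ is feasible. An ordering *agrees* with $t$ if $t(u,v)\ge0$ whenever $u$ precedes $v$. It is *safe* for $d$ if it agrees with some flow $t$ satisfying $\partial t=d$. In that case each of its mistakes contributes at least $1/2$ to (1), and no term of (1) is negative. Hence
$$\pi\text{ safe for }d\quad\Longrightarrow\quad g_\pi(L)\le2f_d(L)\ \text{ for all }L. \tag{2}$$

## 3 Ordering by a random rotation

The training part of the reduction is unchanged. The test part, ROTATE, cuts $U$ into blocks within which the scores are close together. It orders each block by placing its elements on a circle and opening the circle at a random point. The placement comes from the following result, whose proof is a polynomial-time exchange algorithm.

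**Hall's theorem** (Hall 1952) *If $|I|=m$ and $d:I\to\mathbb Z_m$ sums to zero, there is a bijection $p:I\to\mathbb Z_m$ such that $p+d$ is also a bijection.*

**Algorithm 1** WRAP (set $I$ of size $m$, integer vector $d$ with sum zero)

1. Take $p$ from Hall's theorem, and add one uniformly random residue to all its values. Represent the values in $\{0,\dots,m-1\}$.
2. Write $p(u)+d(u)=q(u)+m\,k(u)$, with $q(u)\in\{0,\dots,m-1\}$ and $k(u)\in\mathbb Z$.
3. Sort $I$ by decreasing $k$. Toss one fair coin. On heads, break all ties by increasing $p$. On tails, break them by decreasing $q$.

**Algorithm 2** ROTATE (unlabeled set $U$, classifier $c$)

1. Compute the scores $s$.
2. Compute the blocks and draw the vector $d$ of Lemma 3 below, with $\lambda=1/2$.
3. Order each block $I$ by WRAP$(I,d|_I)$, and concatenate the results.

**Theorem 1** *Let $\pi_\omega$ be the ranker computed by ROTATE with coins $\omega$. For every $D$ and $c$,*
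$$r_{\rm AUC}(\pi_\omega,D)\le2\,r(c,D)\ \text{ for all }\omega,\qquad \mathbf E_\omega\, r_{\rm AUC}(\pi_\omega,D)\le\tfrac43\,r(c,D).$$

*Proof* Fix $U$. Lemma 1 below expresses the two conditional regrets as integrals of $g_\pi$ and $f$ over the same family of loser sets. Theorem 2 compares the integrands. Integrate, and then average over $U$. □

The lemma is the regret decomposition of Balcan et al. (2008), in integral form.

**Lemma 1** *Put $\eta_u=\mathbf E[y_u/(n_0n_1)\mid U]$ and $L_z=\{u:\eta_u>z\}$. Conditionally on $U$, the regret of $c$ is $\int f(L_z)\,dz$, and the regret of an ordering $\pi$ is $\int g_\pi(L_z)\,dz$.*

*Proof* In either problem, preferring $u$ to $v$ costs $l(u,v)=\mathbf E[\mathbf 1(y_u>y_v)/(n_0n_1)\mid U]$. We have $l(u,v)-l(v,u)=\eta_u-\eta_v$. Sorting by increasing $\eta$ therefore makes the cheaper choice on every pair, and is optimal in both problems. The regret of preferring $u$ to $v$ is
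$$(\eta_u-\eta_v)_+=\int\mathbf 1(u\in L_z,\ v\notin L_z)\,dz.$$
Summing over the preferences gives both formulas. □

**Theorem 2** *For every tournament, ROTATE always returns an ordering $\pi$ that is safe for $s$. For every $L$, it satisfies $g_\pi(L)\le2f(L)$ and $\mathbf E\,g_\pi(L)\le\frac43f(L)$.*

The proof uses three lemmas. The first finds the blocks, the second reduces the problem to a single block, and the third analyzes WRAP.

**Lemma 2** *For every feasible $d$ on $I$, there are a flow $t^*$ with $\partial t^*=d$ and an ordering that agrees with it. For each $\lambda\ge0$, this ordering can be cut into consecutive blocks so that $|t^*|\le\lambda$ inside blocks, and $t^*(u,v)>\lambda$ whenever $u$ is in an earlier block than $v$.*

*Proof* If $|I|\ge2$, choose a partition into nonempty sets $A,B$ maximizing $\tau=d(A)/(|A||B|)$. Since $d$ sums to zero, $0\le\tau\le1$ and $|d(S)|\le\tau|S|\,|I\setminus S|$ for all $S$.

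Place $A$ before $B$, and set $t^*=\tau$ on $A\times B$. The vector left to realize is $d'=d-\tau|B|$ on $A$ and $d'=d+\tau|A|$ on $B$. It sums to zero on each part, and
$$d'(S)\le\tau|S|\,|A\setminus S|\quad(S\subseteq A),\qquad -d'(S)\le\tau|S|\,|B\setminus S|\quad(S\subseteq B).$$
Taking complements within $A$ and $B$ gives the same bounds with the opposite signs. So we can recurse on both parts, and the ratio $\tau$ never increases down the recursion. As blocks, take the maximal sets in the recursion that are singletons or have ratio at most $\lambda$. □

For a block $I$ and a vector $d$ on $U$, we write $f_{d,I}$ for the function $f_{d|_I}$ on subsets of $I$.

**Lemma 3** *Let $0<\lambda<1$ and $\gamma=2/(1+\lambda)$. There are an ordered partition of $U$ into blocks, a real vector $d^*$, and a random integer vector $d$ with the following properties.*

*(a) Each $d(u)$ is $\lfloor d^*(u)\rfloor$ or $\lceil d^*(u)\rceil$. On each block $I$, the vector $d$ is feasible, and $|d^*(S)|\le\lambda|S|\,|I\setminus S|$ for all $S\subseteq I$.*

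*(b) Suppose that, given $d$, each block $I$ receives a random ordering $\pi_I$ that is always safe for $d|_I$ and satisfies*
$$\mathbf E[g_{\pi_I}(S)\mid d]\le\gamma f_{d,I}(S)+\epsilon_I\qquad(S\subseteq I)$$
*for a constant $\epsilon_I$. Then the concatenation $\pi$ is always safe for $s$, and $\mathbf E\,g_\pi(L)\le\gamma f(L)+\sum_I\epsilon_I$ for all $L$.*

*Proof* Apply Lemma 2 to $s$. Let $d^*(u)$ be the sum of $t^*(u,v)$ over the $v$ in the block of $u$. The bound on $d^*$ holds because $|t^*|\le\lambda$ inside blocks.

Form a network with two nodes $u,u'$ for each element. For each $u$ preceding $v$, add an arc of value $t^*(u,v)$. It goes from $u$ to $v$ if they are in different blocks, and from $u'$ to $v'$ otherwise. Also add an arc from $u$ to $u'$ with the possibly negative value $d^*(u)$. The net outflow is $s(u)$ at $u$ and zero at $u'$.

These outflows are integers, so no node meets exactly one fractional arc. Hence the fractional arcs, if there are any, contain an undirected cycle. Push flow around this cycle until some arc becomes integral, choosing the direction with probabilities that make the expected change zero. Repeat until all arcs are integral. Each arc ends at the floor or ceiling of its initial value, and its expectation is that initial value.

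We obtain a flow $t$ with $\partial t=s$ and $\mathbf Et=t^*$, which is nonnegative from earlier to later blocks. Let $d(u)$ be the final value of the arc from $u$ to $u'$. Conservation at $u'$ shows that the restriction of $t$ to a block realizes $d$ there. This proves (a).

For (b), keep $t$ between blocks, and inside each block use the flow that certifies $\pi_I$. The resulting flow realizes $s$, and $\pi$ agrees with it.

A mistake $(\ell,w)$ between blocks has $t^*(\ell,w)>\lambda$, so $1\le\gamma(1+t^*(\ell,w))/2$. By (1), the number of such mistakes is at most
$$\gamma\Big(f(L)-\sum_I f_{d^*,I}(L\cap I)\Big).$$
Since $\mathbf Ed=d^*$, the expected number of mistakes inside blocks is at most $\sum_I\big(\gamma f_{d^*,I}(L\cap I)+\epsilon_I\big)$. Add the two bounds. □

**Lemma 4** *Let $|I|=m$, and let $d$ be an integer vector on $I$ with sum zero and $\max d-\min d\le m$. The output $\pi$ of WRAP is always safe for $d$. For all $L\subseteq I$,*
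$$\mathbf E\,g_\pi(L)\le f_d(L)+\min\big\{\tfrac13f_d(L),\ \tfrac12\|d\|_1\big\}.$$

*Proof* Both $p$ and $q$ are bijections onto $\{0,\dots,m-1\}$, so $\sum_uk(u)=0$. Both $p(u)$ and $q(u)$ are uniformly distributed, so $\mathbf E\,k(u)=d(u)/m$. Define
$$t(u,v)=\mathbf 1\big(q(u)>q(v)\big)-\mathbf 1\big(p(u)>p(v)\big)+k(u)-k(v),\qquad \delta(u,v)=\frac{d(u)-d(v)}m.$$
Both functions are antisymmetric. We have $\partial t(u)=q(u)-p(u)+mk(u)=d(u)$, and also $\partial\delta=d$. With braces denoting fractional parts,
$$t(u,v)-\delta(u,v)=\Big\{\frac{q(v)-q(u)}m\Big\}-\Big\{\frac{p(v)-p(u)}m\Big\}.$$
Thus $t$ does not depend on the rotation, and $|t-\delta|<1$. Since $|\delta|\le1$ and $t$ is integral, $t$ takes values in $\{-1,0,1\}$. In particular, it is a flow.

Suppose $u$ precedes $v$. If $k(u)>k(v)$, then $t(u,v)\ge0$. If $k(u)=k(v)$, then $p(u)<p(v)$ or $q(u)>q(v)$, and again $t(u,v)\ge0$. So $\pi$ is safe. It also follows that $\pi(u,v)=t(u,v)$ whenever $t(u,v)\ne0$.

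Now take distinct $u,v$ with $t(u,v)=0$. Then $|k(u)-k(v)|\le1$. If the difference is nonzero, it equals $\pi(u,v)$. If it is zero, then $p$ and $q$ order the pair alike, so the two sides of the coin give opposite orders. Therefore
$$\mathbf E\,\pi(u,v)=\mathbf E[k(u)-k(v)]=\delta(u,v).$$

Fix $L$, and let the sums below range over $L\times(I\setminus L)$. Let $N_1$ and $N_0$ count the pairs there with $t=1$ and $t=0$. Then
$$f_d(L)=N_1+\tfrac12N_0,\qquad \mathbf E\,g_\pi(L)=f_d(L)+\tfrac12 b,\qquad\text{where } b=\sum_{t=0}\delta.$$
Clearly $b\le N_0$. Next, $\sum\delta=d(L)=\sum t$, so $b=\sum_{t\ne0}(t-\delta)$. A pair with $t=1$ contributes less than $1$ to this sum, and a pair with $t=-1$ contributes at most $0$. Hence $b\le N_1$, and
$$b\le\tfrac23N_1+\tfrac13N_0=\tfrac23f_d(L).$$
Finally, $b\le\sum|\delta|\le\|d\|_1$, because each element lies in at most $m$ of the pairs. □

*Proof of Theorem 2* With $\lambda=1/2$ we have $\gamma=4/3$. On a block of size $m$, Lemma 3(a) gives $|d^*(u)|\le(m-1)/2$, and so $|d(u)|\le m/2$. Lemma 4 therefore applies, and supplies the hypothesis of Lemma 3(b) with $\epsilon_I=0$. The bound on every run follows from (2). □

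ROTATE runs in polynomial time, given coins with rational biases. The best partition in Lemma 2 is found among the prefixes of the sorted vector, and every rounding step makes another arc integral.

## 4 A tight upper bound for large test sets

From now on, let $\alpha=8-4\sqrt3$. We use the identities
$$\alpha=\frac2{1+\sqrt3/2},\qquad \alpha^2=16(\alpha-1).$$

**Theorem 3** *There are an absolute constant $C$ and a randomized reduction such that, for every $D$ and $c$, the AUC regret is at most $2\,r(c,D)$ on every run, and its expectation is at most*
$$\alpha\,r(c,D)+C\,\mathbf E_D\frac{n^{7/4}\ln n}{n_0n_1}.$$

When each class is a constant fraction of the test set, the last term is $O(n^{-1/4}\ln n)$. The theorem identifies the limiting factor; we have not optimized $C$ or the rate.

*Proof* Use Lemma 3 with $\lambda=\sqrt3/2$, so that $\gamma=\alpha$. Consider a block $I$ of size $m$. The rounding errors on it sum to zero, so $|d(S)-d^*(S)|\le\min(|S|,|I\setminus S|)$. For large $m$, this gives
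$$|d(S)|\le0.9\,|S|\,|I\setminus S|\qquad(S\subseteq I). \tag{3}$$
Order the blocks above a fixed size by Lemma 5 below. Give each remaining block the safe ordering of Lemma 2. In both cases we can take $\epsilon_I=Cm^{7/4}\ln m$. The output is always safe, and
$$\mathbf E\,g_\pi(L)\le\alpha f(L)+Cn^{7/4}\ln n\qquad\text{for all }L.$$
Now apply Lemma 1. Its integrands vanish outside $[\min\eta,\max\eta]$, an interval of length at most $\mathbf E[1/(n_0n_1)\mid U]$. □

**Lemma 5** *Let $m=|I|$ be sufficiently large, and let $d$ be an integer vector satisfying (3). There is a random ordering $\pi$, always safe for $d$, with $\mathbf E\,g_\pi(L)\le\alpha f_d(L)+O(m^{7/4}\ln m)$ for all $L$.*

The proof takes an ordering that is almost safe, and uses a few elements placed at the two ends to absorb its error. The almost safe ordering comes from the next lemma, which we prove afterwards.

**Lemma 6** *Let $d$ be a feasible real vector on $m\ge2$ elements. There is a random ordering $\sigma$ with $\mathbf E\,g_\sigma(L)\le\alpha f_d(L)+m$ for all $L$. With probability at least $1-4/\sqrt m$, it agrees with a flow $t$ satisfying $\|\partial t-d\|_\infty\le6\sqrt{m\ln m}$.*

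*Proof of Lemma 5* Put $h=\lceil m^{3/4}\ln m\rceil$. For large $m$,
$$\frac{6\sqrt{m\ln m}}h\le\frac hm\le\frac1{100}. \tag{4}$$
Let $K$ consist of $h$ elements with $|d(u)|>h$, or of all such elements if there are fewer than $h$. Put $J=I\setminus K$. Place the elements of $K$ with positive $d$ first and those with negative $d$ last. Use zero flow inside $K$. Pairs meeting $K$ account for at most $hm$ mistakes.

In both cases below, we realize $d$ on $K$ by a flow between $K$ and $J$, and write $d'$ for the vector left to realize on $J$. It sums to zero. Moreover,
$$f_{d'}(L\cap J)\le f_d(L),$$
since the difference is a sum of terms $(1+t)/2\ge0$ over pairs meeting $K$. It therefore suffices to order $J$, keeping the whole ordering safe, with at most $\alpha f_{d'}(L\cap J)+O(hm)$ expected mistakes.

*Case 1: $|K|<h$.* For each $u\in K$, set $t(u,v)=\operatorname{sgn}d(u)$ on $|d(u)|$ elements $v\in J$, and zero on the rest. This is possible because $|d(u)|\le0.9m\le|J|$. The vector $d'$ is integral and satisfies $\|d'\|_\infty\le2h\le|J|/2$. By Lemma 4, WRAP orders $J$ safely for $d'$, with at most $f_{d'}(L\cap J)+hm$ expected mistakes.

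*Case 2: $|K|=h$.* Set $t(u,v)=d(u)/|J|$ on $K\times J$. These values have the required signs, and their absolute values lie in $(h/m,\,0.91]$. We have $d'(v)=d(v)+d(K)/|J|$. For $S\subseteq J$ with $|S|\le|J|/2$, (3) and (4) give
$$|d'(S)|\le0.9|S|\big(|J\setminus S|+h\big)+h|S|\le|S|\,|J\setminus S|.$$
Taking complements covers the larger sets, so $d'$ is feasible.

Draw $\sigma$ on $J$ from Lemma 6. Suppose it agrees with a flow $t'$ for which $e=d'-\partial t'$ satisfies $\|e\|_\infty\le6\sqrt{m\ln m}$. Use $t'$ inside $J$, and subtract $e(v)/h$ from $t(u,v)$ for all $u\in K$ and $v\in J$. This corrects the net flow at each $v\in J$. It leaves the net flow at each $u\in K$ unchanged, since $e$ sums to zero. By (4), no value changes sign or leaves $[-1,1]$. Hence the whole ordering is safe.

If no such $t'$ exists, replace $\sigma$ by the safe ordering for $d'$ from Lemma 2. This has probability $O(m^{-1/2})$, and so adds $O(m^{3/2})$ expected mistakes. □

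For Lemma 6 we pass to a continuous version of the problem. Write $Y\preceq V$ for the convex order, meaning that $\mathbf E\phi(Y)\le\mathbf E\phi(V)$ for all convex $\phi$. We use two standard facts (see Shaked and Shanthikumar 2007). First, if $V$ is uniform on $[0,1]$, then $Y\preceq V$ exactly when
$$\big|\mathbf E[(1-2Y)\mathbf 1_H]\big|\le\Pr(H)\big(1-\Pr(H)\big)\qquad\text{for all events }H. \tag{5}$$
Second, if $Y\preceq V$, one can construct $V'$ with the law of $V$ and $\mathbf E[V'\mid Y]=Y$ (Strassen 1965).

**Lemma 7** *Let $X$ take finitely many values and be dominated in convex order by the uniform law on $[0,1]$. Then $X$ can be coupled with a uniform $V$ so that*
$$2X-V\preceq V\qquad\text{and}\qquad Z:=\frac{\alpha X-\mathbf E[V\mid X]}{\alpha-1}\preceq V. \tag{6}$$

*Proof* We first reduce to laws with at most two atoms. Property (6) is preserved by applying one affine map to both $X$ and $V$. It is also preserved by mixing joint laws of $(X,V)$. For the second relation, the mixture of the component variables $Z$ is dominated by $V$. Its conditional expectation given $X$ is the new $Z$, so Jensen's inequality applies.

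Let the values of $X$ be $a_1<\dots<a_N$. A probability vector $w$ on these values is dominated by the uniform law exactly when
$$\sum_{i\le j}w_ia_i\ge\frac12\Big(\sum_{i\le j}w_i\Big)^2\qquad(1\le j\le N), \tag{7}$$
with equality at $j=N$. These vectors form a compact convex set, so each is a finite mixture of extreme points.

Take an extreme point and discard its atoms of weight zero. Suppose (7) were strict at both $j$ and $j+1$. We could perturb $w_j,w_{j+1},w_{j+2}$ in two opposite directions while preserving their total mass and first moment. All other constraints would be unchanged, contradicting extremality.

The cumulative masses at the tight constraints therefore cut $[0,1]$ into intervals with one or two atoms each. Subtracting a tight constraint from the following ones shows that these atoms are dominated by the uniform law on their interval. By mixing and rescaling, it suffices to treat one or two atoms on $[0,1]$.

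With one atom, $X=1/2$, so $2X-V=1-V$ and $Z=1/2$. With two atoms, write them as
$$a=\frac{1-\nu\theta}2,\qquad b=\frac{1+\mu\theta}2,$$
with probabilities $\mu$ and $\nu=1-\mu$. By (7), $0<\theta\le1$. Put $k=\lfloor1/\theta\rfloor$ and $\varepsilon=1-k\theta$, so that $0\le\varepsilon<1/2$.

Divide $[0,1]$ into $k$ equal segments. Divide each segment, from left to right, into parts $A_1,B_1,A_2,B_2$ of relative lengths
$$(1-\varepsilon)\mu,\qquad \varepsilon\nu,\qquad \varepsilon\mu,\qquad(1-\varepsilon)\nu.$$
Let $X=a$ when $V$ is in an $A$-part and $X=b$ otherwise.

Define an antisymmetric kernel $t$ on $[0,1]^2$ as follows. Within each segment it equals $1$ on $A_1\times B_1$ and on $A_2\times B_2$, and it equals $(1-2\varepsilon)/(1-\varepsilon)$ on $A_1\times B_2$. On all other pairs $z<z'$ it is zero. The integral $\int t(z,z')\,dz'$ equals $\nu\theta$ on the $A$-parts and $-\mu\theta$ on the $B$-parts, which is $1-2X$ in both cases. Hence
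$$1-2(2X-V)=\int\big(2t(V,z')-\operatorname{sgn}(z'-V)\big)\,dz'.$$
The integrand is an antisymmetric kernel with values in $[-1,1]$, because $0\le t(z,z')\le1$ for $z<z'$. When we integrate over $V\in H$, the pairs inside $H$ cancel. This gives (5) for $2X-V$.

For $Z$, draw independently a uniform point of the $A$-parts and a uniform point of the $B$-parts. They share a segment with probability $1/k$, and then the $B$-point comes first with probability $\varepsilon^2$. In different segments, both orders are equally likely. So the expected sign of the $B$-point minus the $A$-point is $\theta'=(1-2\varepsilon^2)/k$.

Since $1-2V=\int\operatorname{sgn}(z'-V)\,dz'$, the variable $1-2\mathbf E[V\mid X]$ takes the values $\nu\theta'$ and $-\mu\theta'$. Thus $1-2Z$ takes the values $\nu\zeta$ and $-\mu\zeta$, where $\zeta=(\alpha\theta-\theta')/(\alpha-1)$. By (5), we need $|\zeta|\le1$.

From $\varepsilon<1/2$ we get $\theta'\ge\theta$, and so $\zeta\le\theta\le1$. The inequality $\zeta\ge-1$ is equivalent to
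$$\varepsilon-2\varepsilon^2\le(\alpha-1)(k+1-\varepsilon).$$
It suffices to check $k=1$. There the right side minus the left side is
$$2\varepsilon^2-\alpha\varepsilon+2(\alpha-1)=2(\varepsilon-\alpha/4)^2\ge0.\qquad\square$$

*Proof of Lemma 6* Put $X_u=\frac12-\frac{d(u)}{2m}$, and let $X=X_u$ for a uniformly random $u$. Feasibility of $d$ is condition (5) for $X$. Take $V$ from Lemma 7. By Strassen's theorem, we can add a uniform $V'$ with $\mathbf E[V'\mid X,V]=2X-V$.

Independently for each $u$, draw $(V_u,V'_u)$ from the law of $(V,V')$ given $X=X_u$. The laws of the $V_u$ average to the uniform law, as do those of the $V'_u$. In particular, ties have probability zero. Let $\sigma$ and $\sigma'$ sort by increasing $V_u$ and $V'_u$, respectively.

Given $V_u$, the number $\partial\sigma(u)=\sum_{v\ne u}\operatorname{sgn}(V_v-V_u)$ is a sum of independent signs. Its mean is within $1$ of $m(1-2V_u)$, the discrepancy coming from the omitted term $v=u$. Put $\rho(u)=m(1-2\mathbf EV_u)$. Applying (5) to $Z$ and the event $u\in L$ gives
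$$\rho(L)\le\alpha\,d(L)+(\alpha-1)|L|(m-|L|).$$
Therefore $\mathbf E\,g_\sigma(L)\le f_\rho(L)+m/2\le\alpha f_d(L)+m/2$.

For the second claim, let
$$\Delta=\max_u\big|\partial\sigma(u)-m(1-2V_u)\big|,$$
and define $\Delta'$ in the same way from $\sigma'$ and the $V'_u$. Put $R=1+2\sqrt{m\ln m}$. Hoeffding's inequality and a union bound give $\Pr(\Delta>R)\le2/m$. Since $\Delta\le2m$, we get $\mathbf E(\Delta-R)_+\le4$. The same holds for $\Delta'$.

Write $\mathcal V=(V_u)_u$, and set $t=\frac12\big(\sigma+\mathbf E[\sigma'\mid\mathcal V]\big)$. This is a flow, and $\sigma$ agrees with it. Because $V_u+\mathbf E[V'_u\mid\mathcal V]=2X_u$,
$$\|\partial t-d\|_\infty\le\tfrac12\big(\Delta+\mathbf E[\Delta'\mid\mathcal V]\big).$$
By Jensen's inequality, the expected excess of the right side over $R$ is at most $4$. By Markov's inequality, it exceeds $2R$ with probability at most $4/R\le4/\sqrt m$. Finally, $2R\le6\sqrt{m\ln m}$. □

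## 5 Lower bounds

**Theorem 4** *Suppose a randomized reduction has AUC regret at most $2\,r(c,D)$ with probability one, for every $D$ and $c$. Then there are instances with $n_0=n_1\to\infty$, and with $r(c,D)$ bounded away from zero, on which its expected regret is at least $(\alpha-o(1))\,r(c,D)$.*

*Proof* Take sets $A$ and $B$ of the same odd size $m$, with a regular tournament on each. Fix $j\le m/2$. Let $B$ beat $A$ along a $j$-regular bipartite graph, and let $A$ win all other games between the two sets.

If $D$ is concentrated on one labeling, with loser set $L$, the two regrets are $g_\pi(L)/(n_0n_1)$ and $f(L)/(n_0n_1)$. The reduction does not see the labels, and there are finitely many labelings. So with probability one, $g_\pi(L)\le2f(L)$ holds for all $L$ at once.

Each $u\in A$ loses $(m-1)/2+j$ games. Taking $L=U\setminus\{u\}$ shows that at most $m-1+2j$ elements precede $u$. Likewise, taking $L=\{v\}$ shows that at most $m-1+2j$ elements follow each $v\in B$. Thus, if some $v\in B$ precedes some $u\in A$, both lie in the middle $4j$ positions. There are at most $4j^2$ such pairs.

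Now let $L=A$. Then $f(L)=m^2-mj$ and $g_\pi(L)\ge m^2-4j^2$. As $j/m\to1-\sqrt3/2$, the classification regret tends to $\sqrt3/2$, and
$$\frac{m^2-4j^2}{m^2-mj}\longrightarrow 8-4\sqrt3.\qquad\square$$

The example does not rely on a poor classifier. Add equally many 0s that beat all the original elements and 1s that lose to them, and let the new 0s beat the new 1s. The bound on every run forces the new elements to the two ends. The ratio is unchanged, while the classification regret can be made an arbitrarily small constant.

The same family shows that random tie-breaking does not help DEGREE. With $j=(m-1)/2$, every element of $A$ has more wins than every element of $B$. DEGREE then makes $m^2$ mistakes, against $m(m+1)/2$ for the classifier.

Keeping the expected factor 1 of QuickSort costs a definite amount in the worst case.

**Example 1** By Landau's theorem (Landau 1953), a nondecreasing integer sequence is the sequence of wins of a tournament if its first $i$ terms sum to at least $\binom i2$, with equality for the full sequence. So there is a tournament with wins $2,2,2,2,5,5,5,5$. Let $A$ be the four elements with five wins, and let $B$ be the rest.

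Suppose a reduction has a factor below $5/2$ on every run. As above, at most four elements precede any element of $A$, and at most four follow any element of $B$. Hence at most one pair has its $B$-element first. For $L=A$, this gives $g_\pi(L)\ge15$, while $f(L)=14$. A reduction with expected factor 1 therefore has worst-case factor at least $5/2$.

## 6 Generalization to more than two labels

Balcan et al. (2008) also consider numerical labels. Placing $u$ before $v$ then costs $(y_u-y_v)_+/M$, where $M$ is the sum of $|y_u-y_v|$ over unordered pairs, and the classifier is charged the same costs. Since
$$(y_u-y_v)_+-(y_v-y_u)_+=y_u-y_v,$$
Lemma 1 holds with $\eta_u=\mathbf E[y_u/M\mid U]$. All our other lemmas concern only the tournament. Theorem 1 therefore holds as stated. Theorem 3 holds with $(\max y-\min y)/M$ in place of $1/(n_0n_1)$.

## 7 Relation to rounding methods and other work

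The closest results are those of Balcan et al. (2008) and Ailon and Mohri (2010), discussed in Sect. 1. Asking for one guarantee in expectation and another for every outcome is familiar from fair division (Freeman et al. 2020).

Several of our tools come from elsewhere. The recursion in Lemma 2 resembles the decomposition of Fujishige (1980). The cycle rounding in Lemma 3 is the standard dependent rounding method (Gandhi et al. 2006). The circular arrangements given by Hall's theorem are the juggling sequences of Buhler et al. (1994), here with negative throws allowed. Opening the circle was suggested by the wrap-around scheduling rule of McNaughton (1959).

The reduction to two atoms in Lemma 7 is a finite case of the extreme-point theorems of Kleiner et al. (2021) and Arieli et al. (2023). Mao et al. (2019) showed that convex order does not characterize the sums of two uniform variables, with two-point laws as an obstruction. The tournaments in Theorem 4 are of the same two-point type.
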